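# A short proof of the optimal transport formulation of the TGOSPA metric via an exchange argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory generalized optimal sub-pattern assignment (TGOSPA) metric measures the error of a multiple target tracking algorithm. Nevelius Wernholm, Wärnsäter, and Ringh showed that its linear programming relaxation has the same optimal value as a multimarginal optimal transport problem. We give a short, self-contained proof of this theorem. The two objectives can differ only if one path enters a cell of the assignment matrix at the moment another path leaves it. Exchanging the tails of two such paths lowers the transport cost without changing the marginals, so the objectives agree at a cheapest plan. No optimal coupling has to be constructed. The same argument covers the time-weighted and the unrelaxed metric.

**Index terms:** Multiple target tracking, optimal transport, linear programming.

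## I. Introduction

A multiple target tracking algorithm is assessed by comparing its estimated trajectories with the true ones. The TGOSPA metric [1], [2] does this by assigning estimates to targets at each time step, and charging both for poor assignments and for changes of assignment. Allowing fractional assignments gives a linear programming (LP) relaxation. Building on the thesis [3], Nevelius Wernholm, Wärnsäter, and Ringh [4, Thm. 1] identified the value of this LP with that of a multimarginal optimal transport problem. Their fast approximation algorithm rests on this theorem.

The proof in [4] establishes two inequalities. The first bounds the transport cost from below, using the joint marginals of consecutive time steps. The second needs a plan that attains these bounds at all time steps simultaneously. In [4], this plan is described informally but not constructed. The standard construction takes a maximal coupling (see, e.g., [5, Sec. 1]) in every row and at every step, and glues the couplings into a Markov chain. Such gluing is classical for metrical task systems [6, Prop. 2.1], and the resulting identity has a continuous-time counterpart in [7].

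In this paper, we avoid both the bounds and the construction. We take a cheapest plan with given marginals and show, by one exchange of tails, that its cost equals the LP objective. The exchange is a classical device: it is the idea behind $c$-monotonicity of optimal plans [8, Lem. 2.2], here applied to the division of time into past and future. Our contribution is the observation that this step alone proves the theorem. The only outside fact we use is that a linear function attains its minimum on a nonempty compact set.

## II. Background

This section states the two optimization problems. We write $\langle\cdot,\cdot\rangle$ for the sum of elementwise products, with $\infty\cdot 0=0$. The symbol $\mathbf 1$ is a vector of ones and $\delta$ is the Kronecker delta.

### A. TGOSPA

Consider $m$ true and $n$ estimated trajectories on the time steps $1,\dots,T$. A *cell* is a position $a=(i,j)$ in an $(m+1)\times(n+1)$ matrix. The last row and the last column represent being unassigned.

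The cost of cell $a$ at time $t$ is a real number $D^t_a$, determined by the trajectories [4, Sec. II-A]. Its formula plays no role here, except that $D^t_{(m+1,n+1)}=0$. Given $\gamma>0$ and $1\le p<\infty$, define the switching weights

$$
w_{(i,j)}=\begin{cases}\gamma^p/2, & i\le m \text{ and } j\le n,\\ 0, & \text{otherwise.}\end{cases}
$$

The relaxed TGOSPA problem is to minimize

$$
J(W)=\sum_{t=1}^{T}\langle D^t,W^t\rangle+\sum_{t=1}^{T-1}\sum_a w_a\left|W^{t+1}_a-W^t_a\right| \tag{1}
$$

over all sequences $W=(W^1,\dots,W^T)$ of nonnegative $(m+1)\times(n+1)$ matrices whose first $m$ rows and first $n$ columns each sum to one. The relaxed metric is the $p$th root of the minimum.

The corner entry $W^t_{(m+1,n+1)}$ affects neither $J$ nor these sums, so we may set it to $s=\sum_{i\le m,\,j\le n}W^t_{(i,j)}$. The last row then sums to $(n-s)+s=n$, and the last column to $(m-s)+s=m$. Hence the optimal value is unchanged if we write the constraints as

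$$
W^t\ge 0,\qquad W^t\mathbf 1=\bar\mu,\qquad (W^t)^\top\mathbf 1=\tilde\mu,\qquad t=1,\dots,T, \tag{2}
$$

where $\bar\mu=(1,\dots,1,n)^\top\in\mathbb R^{m+1}$ and $\tilde\mu=(1,\dots,1,m)^\top\in\mathbb R^{n+1}$.

### B. Multimarginal Optimal Transport

A *path* is a sequence of cells $\pi=(\pi_1,\dots,\pi_T)$. A *plan* is a tensor $M$ that gives each path a mass $M_\pi\ge0$. Its marginal at time $t$ is the matrix with entries

$$
P_t(M)_a=\sum_{\pi:\ \pi_t=a}M_\pi .
$$

In this notation, the cost tensor of [4, Thm. 1] is

$$
C_\pi=\sum_{t=1}^{T}D^t_{\pi_t}+\sum_{t=1}^{T-1}F_{\pi_t,\pi_{t+1}},
\qquad
F_{a,b}=\begin{cases}
0, & a=b,\\
w_a+w_b, & a\ne b \text{ in the same row},\\
\infty, & a,b \text{ in different rows}.
\end{cases}
$$

Thus a plan has finite cost exactly when every path of positive mass stays in one row. The transport problem is

$$
\begin{aligned}
\underset{M\ge 0}{\text{minimize}}\quad & \langle C,M\rangle\\
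\text{subject to}\quad & P_t(M)\mathbf 1=\bar\mu,\quad P_t(M)^\top\mathbf 1=\tilde\mu,\quad t=1,\dots,T.
\end{aligned} \tag{3}
$$

Its constraints say precisely that the marginals of $M$ satisfy (2).

## III. An Exchange Proof of the Transport Formulation

We first prove the theorem of [4], and then note two variants that follow from the same proof.

### A. TGOSPA as Multimarginal Optimal Transport

Call $M$ a *lift* of $W$ if it is a plan of finite cost with $P_t(M)=W^t$ for all $t$.

**Theorem 1.** *Every $W$ satisfying (2) has a cheapest lift, and the cost of that lift is $J(W)$. Consequently, the transport problem (3) and the relaxed TGOSPA problem have the same optimal value.*

*Proof.* One lift is the row-wise product

$$
M_{(i,j_1),\dots,(i,j_T)}=\bar\mu_i\prod_{t=1}^T\frac{W^t_{(i,j_t)}}{\bar\mu_i}\qquad(\bar\mu_i>0),
$$

with mass zero on all other paths. Its marginals are correct because the $t$th factor sums to one over $j_t$. The lifts therefore form a nonempty compact polytope. From now on, let $M$ be a cheapest lift.

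Let $\Delta^t_a(\pi)=\delta_{\pi_{t+1},a}-\delta_{\pi_t,a}$. This is $1$ if $\pi$ enters $a$ at step $t$, $-1$ if it leaves $a$, and $0$ otherwise. Then $W^{t+1}_a-W^t_a=\sum_\pi M_\pi\Delta^t_a(\pi)$, and $F_{\pi_t,\pi_{t+1}}=\sum_a w_a|\Delta^t_a(\pi)|$ for a path within one row. The terms containing $D$ are the same in the two objectives, so

$$
\langle C,M\rangle-J(W)=\sum_{t=1}^{T-1}\sum_a w_a\left(\sum_\pi \bigl|M_\pi\Delta^t_a(\pi)\bigr|-\Bigl|\sum_\pi M_\pi\Delta^t_a(\pi)\Bigr|\right). \tag{4}
$$

Suppose that the term indexed by $(t,a)$ is nonzero. Then $w_a>0$, and the numbers $M_\pi\Delta^t_a(\pi)$ take both signs. So there are paths $\pi$ and $\sigma$ of positive mass which at step $t$ move $b\to a$ and $a\to b'$, respectively, with $b,b'\ne a$. Both paths lie in the row of $a$. Remove the mass $\theta=\min(M_\pi,M_\sigma)$ from each of them, and add $\theta$ to each of

$$
(\pi_1,\dots,\pi_t,\sigma_{t+1},\dots,\sigma_T)
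\quad\text{and}\quad
(\sigma_1,\dots,\sigma_t,\pi_{t+1},\dots,\pi_T).
$$

At every time the new pair occupies the same cells as the old pair, so the result is again a lift. Only the two moves at step $t$ have changed, to $b\to b'$ and $a\to a$. The cost therefore falls by

$$
\theta\bigl[(w_b+w_a)+(w_a+w_{b'})-F_{b,b'}\bigr]\ \ge\ 2\theta w_a\ >\ 0,
$$

which contradicts the choice of $M$. Hence (4) vanishes and $\langle C,M\rangle=J(W)$.

Finally, the feasible plans of finite cost in (3) are exactly the lifts of sequences satisfying (2). Minimizing over these sequences gives the second claim. ∎

*Remark 1.* The theorem also relates the minimizers. A sequence $W$ minimizes (1) subject to (2) if and only if it is the sequence of marginals of an optimal plan for (3).

### B. Time-Weighted and Unrelaxed Metrics

*Remark 2.* The exchange affects a single step $t$ and needs only that the weights are nonnegative. The proof is therefore unchanged if $w$, and with it $F$, depends on $t$. With the localization weights absorbed into $D^t$, this covers the LP relaxation of the time-weighted metric in [2].

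*Remark 3.* The unrelaxed TGOSPA problem, in which the assignment matrices are binary, has the same optimal value as (3) restricted to integer plans.

To see this, note that after resetting the corner, the binary assignment sequences are exactly the integer solutions of (2). Each such $W$ has an integer lift. For each row $i$ and time $t$, list the cells $a$ of that row with multiplicities $W^t_a$. For $k=1,\dots,\bar\mu_i$, add unit mass to the path formed by the $k$th entries of these $T$ lists. Now take $M$ cheapest among the finitely many integer lifts. The exchange preserves integrality, so the rest of the proof applies as written. A related integer lifting is obtained from the Birkhoff–von Neumann theorem in [6, Prop. 2.2].

## IV. Conclusions

We have proved the optimal transport formulation of the relaxed TGOSPA metric from one identity and one exchange. The identity (4) shows that the two objectives differ only through mass that enters and leaves a cell at the same step. The exchange removes this difference at a cheapest plan. Two-time marginals, maximal couplings, and gluing are not needed, and the same proof handles time-dependent weights and integer assignments.
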